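# The Sample Complexity of Convex Minimum Volume Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be an arbitrary probability measure on $\mathbb{R}^d$. From $n$ independent samples we seek a set of mass at least $\alpha-\epsilon$ whose volume is at most $\Gamma^d$ times that of the smallest convex set of mass $\alpha$. Convex sets have infinite VC dimension, so uniform convergence over this class is unavailable. We determine the sample complexity of the problem in every dimension. The role of the VC dimension is played by

$$D\asymp d\left(1+\frac{\sqrt d}{\Gamma}\right)\left(1-\frac1{\Gamma^{2}}\right)^{-(d+1)/2}.$$

For fixed $\alpha$ and all $\Gamma\ge2$, the sample complexity is $D/\epsilon+1/\epsilon^2$, up to a factor polylogarithmic in $1/\epsilon$ alone. As $d$ and $n/d$ grow, the best attainable ratio $\Gamma$ is asymptotic to $(1-(d/n)^{2/d})^{-1/2}$. When no loss of volume is allowed and $d\ge4$, the minimax loss of mass has order $\min(1,d\,n^{-2/(d+1)})$, up to a factor $(\log n)^{2/(d+1)}$. The basic estimator is an illumination body of the convex hull of a few sample points. An isoperimetric inequality reduces its analysis to the Euclidean ball, and random polytopes in the ball give the matching lower bounds.

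## 1 Introduction

Let $P$ be a probability measure on $\mathbb{R}^d$, let $\mu$ be Lebesgue measure, and let $\mathcal C$ be the class of closed convex sets. For $0<\alpha<1$, put

$$\mu_{\mathcal C,\alpha}=\inf\{\mu(K):K\in\mathcal C,\ P(K)\ge\alpha\}.$$

A minimizer is a convex minimum volume set (MV-set). Estimating it from a sample is one of the oldest forms of the MV-set problem [Sager, 1979, Hartigan, 1987].

Scott and Nowak [2005] gave distribution free guarantees for MV-set estimation over any class on which empirical probabilities converge uniformly. Their rule, MV-ERM, returns the smallest member of the class with enough empirical mass. Convex sets lie outside this theory, and the rule fails on them. If $P$ is uniform on a sphere, the convex hull of any part of the sample has mass zero.

We ask what can be learned about convex MV-sets with no assumption on $P$, and at what cost in high dimension.

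**Definition 1.** *A rule is* $(\Gamma,\epsilon)$-accurate *with $n$ samples if, for every $P$, its output $\widehat G$ satisfies*

$$P(\widehat G)\ge\alpha-\epsilon\qquad\text{and}\qquad\mu(\widehat G)\le\Gamma^d\mu_{\mathcal C,\alpha}\tag{1}$$

*with probability at least $2/3$. The rule may be randomized and may output any measurable set. The least $n$ for which such a rule exists is denoted $n^*(\Gamma,\epsilon)$.*

The main result, Theorem 5, determines $n^*$. For fixed $\alpha$ and $\epsilon$, its upper and lower bounds agree to within a constant factor, uniformly over all $d\ge2$ and $\Gamma\ge2$. Over this range $n^*$ runs from linear to exponential in $d$.

Section 2 shows that every convex set lies in a set of controlled volume that is described by a few of its points. Section 3 turns this into learning rules. Section 4 proves lower bounds and deduces the sample complexity. Section 5 treats $\Gamma=1$ and gives rates of convergence. Section 6 lists what remains open. Most proofs are in the appendices.

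### 1.1 Previous work

Sager [1979], Hartigan [1987] and Polonik [1995, 1997] study convex MV-sets and density contours in fixed dimension, under assumptions on the density. For uniform samples from a convex body, the minimax rate for estimating the body in fixed dimension is $n^{-2/(d+1)}$; see the survey of Brunel [2018]. In high dimension, polynomially many uniform samples determine neither the body [Goyal and Rademacher, 2009] nor its volume to a constant factor [Eldan, 2011].

Criterion (1) is that of Gao et al. [2025a], who give efficient algorithms that compete with balls under arbitrary $P$. Gao et al. [2025b] treat ellipsoids and use them to approximate convex sets. With unlimited computation, MV-ERM over ellipsoids gives $\Gamma=O(\sqrt d)$ from $O(d^2)$ samples, and further samples cannot improve this order.

Classical geometry gives somewhat more, although we have not seen the argument in print. Applying the theorems of Macbeath [1951] and Bourgain and Milman [1987] to the polar of $K-K$ encloses $K$ in a polytope with few facets. MV-ERM over such polytopes succeeds with $O(d^2\exp(Cd/\Gamma^2))$ samples when $\Gamma\ge C$, for an unspecified constant $C$. This does not identify the exponent, is quadratic in $d$ where the truth is linear, and says nothing about small $\Gamma$.

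Our tools have the following sources. Illumination bodies are due to Werner [1994], and Nagy and Dvořák [2021] use them to extend data depth beyond the hull of a sample. Lemma 2 is a symmetrization argument in the manner of Macbeath [1951], Rogers and Shephard [1958] and Groemer [1974], and we claim no novelty for the method. Lemma 3 is the sample compression argument of Littlestone and Warmuth [1986]. Greedily adding an uncovered point is familiar from core-sets [Bădoiu et al., 2002]. The small volume of polytopes in a ball was used for oracle lower bounds by Elekes [1986] and Bárány and Füredi [1988].

### 1.2 Connection to caps of the ball

Let $B$ be the unit ball. The first coordinate of a uniform point of $B$ has density

$$q(s)=c_d(1-s^2)^{(d-1)/2},\qquad -1\le s\le1,$$

where $c_d\ge1/2$ and $c_d\asymp\sqrt d$. Define

$$p(h)=\int_h^1q(s)\,ds,\qquad M(h)=\int_h^1s\,q(s)\,ds=\frac{c_d}{d+1}(1-h^2)^{(d+1)/2}.$$

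Thus $p(h)$ is the fraction of the ball above height $h$, and $z(h)=M(h)/p(h)$ is the height of the centroid of that cap. Since $q$ is log-concave, so is $p$. For $\Gamma>1$, our complexity parameter is

$$D=D(\Gamma)=\frac{d}{p(1/\Gamma)}.\tag{2}$$

**Lemma 1.** *Let $0\le h<1$ and $k\ge1$. Then*

*(a) $p(h)\asymp(1-h^2)^{(d+1)/2}/(1+h\sqrt d)$, and $p(h)\le(1-h^2)^{(d+1)/2}$;*

*(b) $p(k^{-1/d}h)\le k^{3h/(2-2h^2)}\,p(h)$.*

The proof is in Appendix A. Part (a) gives the formula for $D$ in the abstract.

### 1.3 Notation

Throughout, $d\ge2$. The sample $S=(X_1,\dots,X_n)$ is IID from $P$, and $\widehat P$ is its empirical measure. The uniform distribution on a set $A$ is $U_A$. A convex body is a compact convex set of positive volume. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Rules are assumed jointly measurable, and ties are broken by a fixed ordering.

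We prove volume guarantees against a fixed $K\in\mathcal C$ with $P(K)\ge\alpha$. Our rules do not depend on $K$. Letting $\mu(K)$ decrease to $\mu_{\mathcal C,\alpha}$ therefore gives a decreasing sequence of events, and the guarantee holds for $\mu_{\mathcal C,\alpha}$ with the same probability.

## 2 Illumination Bodies and Sample Compression

The hull of a sample must be enlarged if it is to capture new points. We enlarge it by all points whose addition would increase its volume only slightly. For a convex body $L$ and $w\ge\mu(L)$, the *illumination body* is

$$L^w=\{x:\mu(\operatorname{conv}(L\cup\{x\}))\le w\}.$$

For $0<h<1$, let $\Delta(h)$ be the relative increase in the volume of $B$ on adding a point at distance $1/h$ from the center. It decreases with $h$. The added region is a cone over the section at height $h$, less the cap above that section. Hence $\Delta(h)=q(h)(1/h-h)/d-p(h)$, which rearranges to

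$$h\Delta(h)=\frac{M(h)}d+M(h)-hp(h)=\frac{M(h)}d+\int_h^1p(s)\,ds.$$

On $[0,1]$ the function $p$ is convex and nonnegative, and $p(1)=0$. Integrating the positive part of its tangent at $h$ gives

$$h\Delta(h)\ge\frac{M(h)}d+\frac{p(h)^2}{2q(h)}.\tag{3}$$

Among bodies of given volume, the ball has the largest illumination bodies.

**Lemma 2.** *Every illumination body is compact and convex. If $w=(1+\Delta(h))\mu(L)$, then $\mu(L^w)\le h^{-d}\mu(L)$.*

The proof is in Appendix B.

For a nonempty finite set $A$ and a point $y$, define

$$G(A,y)=\{x:\mu(\operatorname{conv}(A\cup\{x\}))\le\mu(\operatorname{conv}(A\cup\{y\}))\}$$

if $\operatorname{conv}A$ has positive volume. Otherwise let $G(A,y)$ be the affine hull of $A$. In both cases $G(A,y)\in\mathcal C$.

**Theorem 1.** *Let $F\subset\mathbb{R}^d$ be nonempty and compact, and let $\Gamma>1$. There are $A\subset F$ and $y\in F$ such that*

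$$\operatorname{conv}F\subset G(A,y),\qquad\mu(G(A,y))\le\Gamma^d\mu(\operatorname{conv}F),$$

*and*

$$|A|\le\min\left\{3D(\Gamma),\ 18d^2(1-1/\Gamma)^{-(d-1)/2}\right\}.$$

*Proof.* If $\operatorname{conv}F$ has volume zero, take for $A$ an affine basis of $F$. Otherwise put $v=\Gamma^d\mu(\operatorname{conv}F)$. For $A\subset F$ define $h=h(A)$ by $\mu(\operatorname{conv}A)=h^dv$. Then $h\le1/\Gamma$ always.

*Initialization.* Among subsets of $F$ with at most $2d+1$ points, let $A$ have the hull of largest volume. This volume is positive. Given $x\in F$, write $A\cup\{x\}$ as a list of $2d+2$ points, with repetitions if necessary. By Carathéodory's theorem, each point in the hull of the list lies in at least $d+1$ of the $2d+2$ hulls obtained by deleting one entry. Each of those hulls has volume at most $\mu(\operatorname{conv}A)$. Therefore

$$\mu(\operatorname{conv}(A\cup\{x\}))\le2\mu(\operatorname{conv}A)\quad\text{for all }x\in F.\tag{4}$$

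*Greedy steps.* While some $x\in F$ would multiply $\mu(\operatorname{conv}A)$ by more than $1+\Delta(h(A))$, add it to $A$. By (4), a first step occurs only if $\Delta(h)<1$. Since $h$ increases, $\Delta(h)<1$ at every step. A step from $h$ to $h'$ thus satisfies

$$h'-h\ge h\left((1+\Delta(h))^{1/d}-1\right)\ge\frac hd\log(1+\Delta(h))\ge\frac{2h\Delta(h)}{3d}.\tag{5}$$

*Counting the steps.* The function $1/p$ is convex, with derivative $q/p^2$. By (5) and the second term of (3),

$$\frac1{p(h')}-\frac1{p(h)}\ge\frac{q(h)}{p(h)^2}(h'-h)\ge\frac1{3d}.$$

Since $2\le1/p(h)\le1/p(1/\Gamma)$, there are at most $3D-6d$ steps. Hence $|A|\le3D$.

The first term of (3) gives instead

$$h'-h\ge\frac{(1-h)^{(d+1)/2}}{3d^2(d+1)}.$$

Each step therefore raises the convex function $(1-h)^{-(d-1)/2}$ by at least $(d-1)/(6d^2(d+1))\ge1/(18d^2)$. This function starts above $1$, and $2d+1\le18d^2$, so the second bound on $|A|$ follows.

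*Termination.* When no step is possible, let $y\in F$ maximize $\mu(\operatorname{conv}(A\cup\{y\}))$. Then $G(A,y)$ is convex and contains $F$. It lies in $(\operatorname{conv}A)^w$ with $w=(1+\Delta(h))\mu(\operatorname{conv}A)$. By Lemma 2 its volume is at most $h^{-d}\mu(\operatorname{conv}A)=v$. □

## 3 Learning with Illumination Bodies

Fix $\Gamma>1$ and put $m=\lfloor3D(\Gamma)\rfloor$. Let $\mathcal G(S)$ consist of the sets $G(A,y)$ in which $A$ is a set of at most $m$ sample points and $y$ is a sample point. We apply MV-ERM to this data-dependent class:

$$\widehat G=\arg\min\left\{\mu(G):G\in\mathcal G(S),\ \widehat P(G)\ge\alpha-\sqrt{\frac{\log(2/\delta)}{2n}}\right\}.\tag{6}$$

Theorem 1, applied to the whole sample, shows that the constraint can always be met. The following lemma takes the place of the VC inequality.

**Lemma 3.** *Let $a$ range over at most $e^\ell$ labels. For each $a$, let $I_a\subset\{1,\dots,n\}$ be a fixed set of at most $\ell$ indices, and let $G_a$ be a set determined by $(X_i)_{i\in I_a}$. Put $\rho=(\ell+\log(2/\delta))/n$. With probability at least $1-\delta$, for all $a$,*

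$$|\widehat P(G_a)-P(G_a)|\le2\sqrt{\widehat P(G_a)\rho}+6\rho.$$

**Theorem 2.** *Let $n\ge m$. For every $P$, with probability at least $1-\delta$, the convex set (6) satisfies $\mu(\widehat G)\le\Gamma^d\mu_{\mathcal C,\alpha}$ and*

$$P(\widehat G)\ge\alpha-5\sqrt{\frac{2m\log(en/m)+\log(4/\delta)}n}.$$

The results of this section are proved in Appendix C. The bound charges for the number of points in a description, not for their $md$ coordinates. This is what permits sample sizes linear in $d$.

### 3.1 A Faster Rate from Unions

The term $\sqrt{m/n}$ can be replaced by roughly $m/n$ if the output may be a union of a few convex sets. Take $k$ independent samples $S_1,\dots,S_k$ of size $n$, with empirical measures $\widehat P_i$. Put $\phi=\sqrt{\log(3k/\delta)/(2n)}$ and $W_0=\emptyset$. Let $W_i=W_{i-1}\cup G_i$, where

$$G_i=\arg\min\{\mu(G):G\in\mathcal G(S_i),\ \widehat P_i(W_{i-1}\cup G)\ge\alpha-\phi\}.$$

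**Theorem 3.** *Let $n\ge m$. For every $P$, with probability at least $1-\delta$, we have $\mu(W_k)\le k\Gamma^d\mu_{\mathcal C,\alpha}$ and*

$$P(W_k)\ge\alpha-2^{-k}-2\phi-16\,\frac{2m\log(en/m)+\log(6k/\delta)}n.$$

## 4 Lower Bounds and the Sample Complexity

The hard distributions place mass near $N$ random points of the ball. A learner that has seen few of these points must cover a fixed fraction of the ball to capture the rest. Their convex hull is far smaller, and its size is governed by the same cap function as in Theorem 1.

**Lemma 4.** *Let $K_N$ be the convex hull of $N$ independent uniform points of $B$. If $0<H<1$ and $N\le d/(22p(H))$, then $\mathbf E\mu(K_N)\le2H^d\mu(B)$.*

**Theorem 4.** *Let $\Gamma\ge1$, $0<\epsilon\le\alpha/5$, and*

$$n\le\frac{d}{6000\,\epsilon\,p(256^{-1/d}/\Gamma)}.$$

*For every rule there is a $P$ under which (1) has probability at most $3/5$. Moreover, $P$ can be taken to have a bounded density and a convex MV-set among all measurable sets.*

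The proofs are in Appendices D and E. Combining the upper and lower bounds gives the main result.

**Theorem 5.** *Let $d\ge2$ and $0<\epsilon\le\alpha/5$, and let $D$ be as in (2).*

*(a) For every $\Gamma>1$,*

$$c\,e^{-9/(\Gamma-1)}\,\frac D\epsilon\le n^*(\Gamma,\epsilon)\le C\,\frac{D\log(1/\epsilon)}{\epsilon^2}.$$

*The upper bound is achieved by a rule with convex output.*

*(b) For every $\Gamma\ge2$,*

$$c\left(\frac D\epsilon+\frac{\alpha(1-\alpha)}{\epsilon^2}\right)\le n^*(\Gamma,\epsilon)\le C\left(\frac D\epsilon+\frac1{\epsilon^2}\right)\log^C\frac1\epsilon.$$

We may also fix the sample size and ask for the best ratio, $\Gamma^*=\inf\{\Gamma>1:n^*(\Gamma,\epsilon)\le n\}$.

**Corollary 1.** *Fix $\alpha$ and $0<\epsilon\le\alpha/5$. If $d\to\infty$ and $n/d\to\infty$, then*

$$\Gamma^*=\frac{1+o(1)}{\sqrt{1-(d/n)^{2/d}}},$$

*and rule (6) attains this ratio.*

Both statements are proved in Appendix F. In the following examples $\alpha$ and $\epsilon$ are fixed.

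### 4.1 Example: Polynomial Sample Sizes

For $\Gamma\ge\sqrt d$ we have $D\asymp d$. The ratio $\sqrt d$ therefore costs order $d$ samples, and no finite ratio costs less. With $n=d^a$ and $a>1$, the best ratio is asymptotic to

$$\sqrt{\frac d{2(a-1)\log d}}.$$

### 4.2 Example: Exponential Sample Sizes

The ratio $\Gamma=2$ has sample complexity of order $d^{3/2}(4/3)^{d/2}$. More generally, with $n=e^{Rd}$ and $R>0$ fixed, the best ratio converges to $(1-e^{-2R})^{-1/2}$. In particular, no sample of size $e^{O(d)}$ allows $\Gamma\to1$.

## 5 Rates of Convergence Without Loss of Volume

For a VC class, MV-ERM gives up no volume relative to the best member of the class, and its whole error lies in the mass. A guarantee of the same form is possible for convex sets.

**Theorem 6.** *(a) Let $d\ge4$ and $n\ge3$. There is a rule that uses $2n$ samples and outputs a union of at most two convex sets such that, for every $P$, with probability at least $1-1/n$,*

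$$\mu(\widehat G)\le\mu_{\mathcal C,\alpha}\qquad\text{and}\qquad P(\widehat G)\ge\alpha-Cd\left(\frac{\log n}n\right)^{2/(d+1)}.$$

*(b) Let $d\ge2$. For every rule using $n$ samples there is a $P$ such that, with probability at least $3/4$,*

$$\mu(\widehat G)>\mu_{\mathcal C,\alpha}\qquad\text{or}\qquad P(\widehat G)<\alpha-c\,\alpha\min\left(1,d\,n^{-2/(d+1)}\right).$$

The proof is in Appendix G. The exponent $2/(d+1)$ is the one known for uniform samples from a convex body. Here it is attained for all distributions, including singular ones, with a fraction $1-\alpha$ of the mass placed arbitrarily. For fixed $\alpha$ the two bounds agree to a constant factor whenever $n\le\exp(e^d)$.

## 6 Conclusions

Convex MV-sets can be learned under every distribution, although empirical probabilities of convex sets need not converge uniformly. The cost is set by the volume of a cap of the Euclidean ball. That quantity bounds both the number of points needed to describe a set enclosing a convex body and the number of random points an adversary can hide inside one.

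Several questions remain. We have not removed the logarithmic factors in Theorems 5(b) and 6. The constant in Theorem 5(a) deteriorates as $\Gamma\to1$, although Corollary 1 is unaffected. Finally, our rules use exhaustive search. A convex estimate with any finite ratio must find a heavy hyperplane whenever one of mass $\alpha$ exists. This is a form of robust subspace recovery, for which Hardt and Moitra [2013] give evidence of hardness. It would be useful to know which conditions on $P$ allow the optimal ratio in time polynomial in $n$ and $d$.

## A Proof of Lemma 1

Set $p=0$ beyond $1$. By log-concavity,

$$z(h)-h=\int_0^\infty\frac{p(h+t)}{p(h)}\,dt$$

is nonincreasing in $h$. Also $z$ is increasing. Hence $\max(h,z(0))\le z(h)\le h+z(0)$, where $z(0)=2c_d/(d+1)\asymp d^{-1/2}$. Part (a) follows from

$$p(h)=\frac{M(h)}{z(h)}=(1-h^2)^{(d+1)/2}\,\frac{z(0)}{2z(h)}.$$

For (b), note that $p\ge M$. On $[0,h]$ this gives $-(\log p)'=q/p\le(d+1)/(1-h^2)$. Integrate over $[k^{-1/d}h,h]$, whose length is at most $(h\log k)/d$, and use $(d+1)/d\le3/2$. □

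## B Proof of Lemma 2

We use the theorem of Rogers and Shephard [1958]: if $(x_i)$ is a bounded family of points, $(\lambda_i)$ a bounded family of reals, and $u$ a unit vector, then

$$t\mapsto\mu(\operatorname{conv}\{x_i+t\lambda_iu\})$$

is convex. Moving a single point shows that $x\mapsto\mu(\operatorname{conv}(L\cup\{x\}))$ is convex. This function tends to infinity with $|x|$ because $L$ contains a ball. Hence $L^w$ is compact and convex.

Fix $u$ and write $L=\{y+su:f(y)\le s\le g(y)\}$, where $y$ ranges over the projection of $L$ onto $u^\perp$. Move the chord over $y$ with speed $-(f(y)+g(y))$. At time $1$ we obtain the reflection of $L$ in $u^\perp$. At time $1/2$ we obtain the Steiner symmetral $\sigma L$.

Let $y\in u^\perp$, and suppose that $y+au$ and $y+bu$ both lie in $L^w$. Add to the system the point $y+au$ with speed $-(a+b)$. At time $1$ it is the reflection of $y+bu$. The hull of the system has volume at most $w$ at times $0$ and $1$, and so also at time $1/2$. Thus $y+\frac{a-b}2u\in(\sigma L)^w$. This proves $\sigma(L^w)\subset(\sigma L)^w$, and hence $\mu(L^w)\le\mu((\sigma L)^w)$.

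Some sequence $L_j$ of iterated Steiner symmetrals of $L$ converges in the Hausdorff metric to the centered ball $B_L$ of volume $\mu(L)$ [Schneider, 2014, Section 10.3]. For $\lambda<1$ we eventually have $\lambda B_L\subset L_j$, and then $L_j^w\subset(\lambda B_L)^w$. As $\lambda\uparrow1$, the compact sets $(\lambda B_L)^w$ decrease to $B_L^w$. Therefore $\mu(L^w)\le\mu(B_L^w)$. For the stated $w$, the definition of $\Delta$ gives $B_L^w=h^{-1}B_L$. □

## C Proofs of Lemma 3 and Theorems 2 and 3

*Proof of Lemma 3.* Fix $a$ and condition on $(X_i)_{i\in I_a}$. The number of other sample points in $G_a$ is binomial with success probability $P(G_a)$. The points indexed by $I_a$ contribute at most $\ell/n\le\rho$ to the deviation. By Bernstein's inequality,

$$|\widehat P(G_a)-P(G_a)|\le\sqrt{2P(G_a)\rho}+2\rho$$

except with probability $2e^{-n\rho}=\delta e^{-\ell}$. This inequality implies $P(G_a)\le2\widehat P(G_a)+6\rho$. Substitute this back and take a union bound. □

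A member of $\mathcal G(S)$ is labeled by the indices of $A$ and $y$. There are at most $n(en/m)^m\le(en/m)^{2m}$ labels, each using at most $m+1$ indices. Lemma 3 therefore applies with $\ell=2m\log(en/m)$.

*Proof of Theorem 2.* Fix $K\in\mathcal C$ with $P(K)\ge\alpha$, and let $\phi$ be the tolerance in (6). By Hoeffding's inequality, $\widehat P(K)\ge\alpha-\phi$ with probability at least $1-\delta/2$. On this event, Theorem 1 with $F=S\cap K$ gives a feasible set of volume at most $\Gamma^d\mu(K)$. If $F$ is empty, then $\alpha\le\phi$ and a single sample point is feasible.

Apply Lemma 3 with $\delta/2$, so that $\rho=(\ell+\log(4/\delta))/n$. It gives

$$P(\widehat G)\ge\alpha-\phi-2\sqrt\rho-6\rho.$$

We may assume $5\sqrt\rho<1$. Since $\phi\le\sqrt\rho$, the loss is at most $5\sqrt\rho$. □

*Proof of Theorem 3.* Fix $K$ as above. Put $\rho=(\ell+\log(6k/\delta))/n$ and $e_i=\alpha-P(W_i)$. Given the earlier samples, each of the following fails with probability at most $\delta/(3k)$:

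1. $\widehat P_i(K)\ge\alpha-\phi$;
2. $\widehat P_i(W_{i-1})\le P(W_{i-1})+\phi$;
3. $P(G\setminus W_{i-1})\ge\frac12\widehat P_i(G\setminus W_{i-1})-8\rho$ for all $G\in\mathcal G(S_i)$.

The first two follow from Hoeffding's inequality. The third follows from Lemma 3 and $2\sqrt{x\rho}\le x/2+2\rho$.

By the first event and Theorem 1, $\mu(G_i)\le\Gamma^d\mu(K)$. By the second, $\widehat P_i(G_i\setminus W_{i-1})\ge e_{i-1}-2\phi$. The third then gives $e_i\le e_{i-1}/2+\phi+8\rho$. Since $e_0\le1$, we obtain $e_k\le2^{-k}+2\phi+16\rho$. □

## D Proof of Lemma 4

The volume is zero if $N\le d$, so let $N\ge d+1$. Write $\zeta(u)=z(p^{-1}(u))$ for the centroid height of the cap of relative volume $u$. It decreases from $1$ to $0$ on $(0,1]$. We first show that

$$\mathbf E\mu(K_N)=\mu(B)\,\mathbf E\,\zeta(T)^d,\qquad T\sim\mathrm{Beta}(d+1,N-d).\tag{7}$$

This is a rewriting of a known formula [Kabluchko et al., 2019], and we include the short derivation.

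Almost surely every facet of $K_N$ is a simplex. The volume of $K_N$ is the sum over facets of $h/d$ times the area of the facet, where $h$ is its signed distance from the origin along the outer normal. Given $d$ points on an oriented hyperplane at height $h$, the other points all lie below it with probability $(1-p(h))^{N-d}$.

By the affine Blaschke–Petkantschin formula [Schneider and Weil, 2008, Theorem 7.2.7], an integral over $d$ points is an integral over hyperplanes and over $d$ points in each hyperplane. The Jacobian is a dimensional constant times the area of the simplex they span. The integral of the squared area over $d$ points of a $(d-1)$-ball of radius $R$ is proportional to $R^{(d-1)(d+2)}$. Consequently, for some $a_d$ independent of $N$,

$$\mathbf E\mu(K_N)=a_d\binom Nd\int_{-1}^1h(1-h^2)^{(d-1)(d+2)/2}(1-p(h))^{N-d}\,dh.$$

The factor $h(1-h^2)^{(d-1)(d+2)/2}$ is proportional to $-(M^d)'(h)$, and $M(\pm1)=0$. Integrating by parts and substituting $u=p(h)$ gives

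$$\mathbf E\mu(K_N)=a_d'\binom Nd(N-d)\int_0^1\zeta(u)^du^d(1-u)^{N-d-1}\,du=a_d'\,\mathbf E\,\zeta(T)^d.$$

Letting $N\to\infty$ shows that $a_d'=\mu(B)$, which proves (7).

Now put $u_0=d/(8N)<1/2$. For $u\ge u_0$ we have $\zeta(u)\le\zeta(u_0)$. For $u\le u_0$ we have $u\zeta(u)\le u_0\zeta(u_0)$, since $M$ decreases on $[0,1]$. The density of $T$ is at most $N^{d+1}u^d/d!$. Hence

$$\mathbf E\,\zeta(T)^d\le\zeta(u_0)^d\left(1+\frac{(Nu_0)^{d+1}}{d!}\right)\le\zeta(u_0)^d\left(1+\frac d8\left(\frac e8\right)^d\right)\le2\zeta(u_0)^d.$$

A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume [Grünbaum, 1960]. Applied to the cap, this gives $p(\zeta(u_0))\ge u_0/e$. Since $8e<22$, we have $u_0/e\ge p(H)$. Thus $\zeta(u_0)\le H$. □

## E Proof of Theorem 4

Put $H=256^{-1/d}/\Gamma$ and define $N$ by

$$N+1=\max\left(d,\left\lfloor\frac d{22p(H)}\right\rfloor\right).$$

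Then $N\ge d/(88p(H))$, so $n\le N/(64\epsilon)$. We may assume $n\ge1$, since a rule with no data is covered by the same argument with $\eta=\epsilon$ below.

Let $Y_0,\dots,Y_N$ be independent uniform points of $B$. Their hull has volume zero if $N+1=d$. Otherwise Lemma 4 bounds its expected volume by $\Gamma^{-d}\mu(B)/128$. By dominated convergence there is a fixed $\tau\in(0,1]$ such that $K=\operatorname{conv}\{Y_0,\dots,Y_N\}+\tau B$ satisfies

$$\Gamma^d\,\mathbf E\mu(K)\le\mu(B)/64.\tag{8}$$

Let $\eta=\min(\epsilon,1/(10n))$. Let $B'$ be a fixed ball disjoint from $2B$ with $\mu(B')>\mu(2B)/\eta$. Define

$$P=(\alpha-4\epsilon-\eta)U_{Y_0+\tau B}+\frac{4\epsilon}N\sum_{i=1}^NU_{Y_i+\tau B}+\eta U_K+(1-\alpha)U_{B'}.$$

Its density is bounded. It is at least $\eta/\mu(2B)$ on $K$ and smaller than that elsewhere, and $P(K)=\alpha$. Thus $K$ has minimum volume among all measurable sets of mass at least $\alpha$.

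Generate the sample by first drawing a mixture component for each observation. These labels are independent of the $Y_i$. Call $i\in\{1,\dots,N\}$ *seen* if its component is drawn. The expected number of seen indices is at most $4\epsilon n\le N/16$. Let $E$ be the event that the component $U_K$ is never drawn. It fails with probability at most $1/10$.

On $E$, given the labels, the sample and the randomness of the rule, each unseen $Y_i$ is still uniform on $B$. The average of $U_{Y_i+\tau B}$ over such a $Y_i$ has density at most $1/\mu(B)$. Put

$$Z=\frac1N\sum_{i=1}^NU_{Y_i+\tau B}(\widehat G),\qquad E'=E\cap\{\mu(\widehat G)\le\mu(B)/16\}.$$

Then $\mathbf E[Z\,\mathbb I(E')]\le1/16+1/16$. By Markov's inequality, $E'\cap\{Z\ge1/2\}$ has probability at most $1/4$.

By (8), $\Gamma^d\mu(K)\le\mu(B)/16$ except with probability $1/4$. Suppose that this inequality, $E$ and (1) all hold. Then $E'$ holds and $U_{B'}(\widehat G)\le\epsilon$. Therefore

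$$\alpha-\epsilon\le P(\widehat G)\le\alpha-4\epsilon(1-Z)+\epsilon,$$

which forces $Z\ge1/2$. Averaged over the $Y_i$, the probability of (1) is thus at most $1/10+1/4+1/4=3/5$. The same bound holds for some realization of the $Y_i$. □

## F Proofs of Theorem 5 and Corollary 1

*Part (a).* The upper bound is Theorem 2 with $\delta=1/3$. Lemma 1(b) with $k=256$ gives

$$p(256^{-1/d}/\Gamma)\le e^{9/(\Gamma-1)}p(1/\Gamma),$$

so the lower bound follows from Theorem 4.

*Part (b), lower bound.* The first term comes from (a). For the second, let $P_a$ have an atom of mass $a$ at the origin and be otherwise uniform on $B$. Under $P_\alpha$, (1) requires $\mu(\widehat G)=0$. Under $P_{\alpha-2\epsilon}$, it requires $\mu(\widehat G)>0$. If an accurate rule exists, the two laws of the sample are therefore at total variation distance at least $1/3$. The Kullback–Leibler divergence of $P_{\alpha-2\epsilon}$ from $P_\alpha$ is at most $4\epsilon^2/(\alpha(1-\alpha))$. Pinsker's inequality gives $n\ge\alpha(1-\alpha)/(18\epsilon^2)$.

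*Part (b), upper bound.* Let $k=\lceil\log_2(3/\epsilon)\rceil$. If $k>(3/2)^d$, then $D\le d/p(1/2)\le C^d$ is bounded by a fixed power of $k$, and (a) suffices.

Otherwise put $\Gamma'=k^{-1/d}\Gamma\ge4/3$. Lemma 1(b) with $h=1/\Gamma'\le3/4$ gives $D(\Gamma')\le k^3D(\Gamma)$. Apply Theorem 3 with ratio $\Gamma'$, $\delta=1/3$, and $k$ samples, each of size

$$\left\lceil C\left(\frac{D(\Gamma')\log(1/\epsilon)}\epsilon+\frac{\log k}{\epsilon^2}\right)\right\rceil.$$

The volume factor is $k(\Gamma')^d=\Gamma^d$, and each of the three losses of mass is at most $\epsilon/3$. □

*Proof of Corollary 1.* By Theorems 2 and 4, there are positive $\theta_1,\theta_2$ depending only on $\epsilon$ such that, for large $n/d$,

$$\frac{256^{-1/d}}{p^{-1}(\theta_1d/n)}\le\Gamma^*\le\frac1{p^{-1}(\theta_2d/n)}.$$

Fix $\theta>0$, let $p(h)=\theta d/n$, and put $x=-\frac{d+1}2\log(1-h^2)\ge dh^2/2$. Lemma 1(a) gives $\log(n/d)=x+O(\log(2+x))$, so $x=(1+o(1))\log(n/d)$. Hence

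$$h^2=1-\exp\left(-(1+o(1))\frac2d\log\frac nd\right).$$

By concavity, $(1-e^{-\lambda t})/(1-e^{-t})$ lies between $1$ and $\lambda$ for all $\lambda,t>0$. Therefore $h^2=(1+o(1))(1-(d/n)^{2/d})$. □

## G Proof of Theorem 6

### G.1 The upper bound

Split the data into two samples of size $n$, and let $\widehat P$ refer to the first. Put

$$r=100d\left(\frac{\log n}n\right)^{2/(d+1)},\qquad\alpha'=\alpha-\sqrt{\frac{\log(3n)}{2n}}\ge\alpha-r.$$

If $r>1$ or $\alpha'\le0$, the empty set meets the claim. Assume otherwise.

*Step 1: the densest convex set.* Let $\widehat K$ minimize $\mu(L)/\widehat P(L)$ over $L\in\mathcal C$ with $\widehat P(L)\ge\alpha'$. Replacing $L$ by the hull of the sample points it contains shows that a minimizer exists and may be taken to be such a hull. Put $\widehat a=\widehat P(\widehat K)$.

Fix $K\in\mathcal C$ with $P(K)\ge\alpha$. With probability at least $1-1/(3n)$ we have $\widehat P(K)\ge\alpha'$, and then

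$$\mu(\widehat K)/\widehat a\le\mu(K)/\alpha'.\tag{9}$$

*Step 2: enlargement at several scales.* Let $\eta_j=2^{-j}$, and let $J$ be the largest integer with $\eta_J\ge r$. For $0\le j\le J$, apply Theorem 1 to the sample points in $\widehat K$, with $\Gamma^d=1+\eta_j$. Bernoulli's inequality gives $1-1/\Gamma\ge\eta_j/(2d)$. We obtain convex sets $G_j=G(A_j,y_j)\supset\widehat K$ with

$$\mu(G_j)\le(1+\eta_j)\mu(\widehat K),\qquad|A_j|\le18d^2\left(\frac{2d}{\eta_j}\right)^{(d-1)/2}\le m_j:=\left(\frac{100d}{\eta_j}\right)^{(d-1)/2}.$$

For each $j$, apply Lemma 3 with confidence parameter $2^{-j}/(6n)$ to all sets $G(A,y)$ built from the sample with $|A|\le m_j$, and to all differences of two such sets. The total failure probability is at most $1/(3n)$. The corresponding value of $\rho$ satisfies

$$\rho_j\le C\,\frac{m_j\log n}n\le Cr\,(r/\eta_j)^{(d-1)/2}.$$

Since $d\ge4$ and $r/\eta_j\le2^{j-J}$,

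$$\sum_{j=0}^J\left(\sqrt{\eta_j\rho_j}+\rho_j\right)\le Cr\sum_{j=0}^J(r/\eta_j)^{(d-3)/4}\le Cr.\tag{10}$$

In particular $|\widehat P(G_0)-P(G_0)|\le Cr$. If $\mu(\widehat K)=0$, output $G_0$, which has volume zero and mass at least $\alpha'-Cr$.

Assume now that $\mu(\widehat K)>0$. Each $G_j$ is feasible in Step 1, so the optimality of $\widehat K$ gives $\widehat P(G_j)\le(1+\eta_j)\widehat a$. Hence $\widehat P(G_j\setminus\widehat K)\le\eta_j$. It follows that $G_j\setminus G_{j-1}$ and $G_{j-1}\setminus G_j$ both have empirical mass at most $2\eta_j$. Write

$$(\widehat P-P)(G_J)=(\widehat P-P)(G_0)+\sum_{j=1}^J\left[(\widehat P-P)(G_j\setminus G_{j-1})-(\widehat P-P)(G_{j-1}\setminus G_j)\right].$$

By Lemma 3 and (10), this is at most $Cr$. Therefore $P(G_J)\ge\widehat a-Cr$.

*Step 3: removing the excess volume.* Put $\theta=\alpha'/(\widehat a(1+\eta_J))<1$. For $x\in G_J$, let $\psi(x)$ be the fraction of the volume of $G_J$ whose first coordinate is at most that of $x$. Under $U_{G_J}$, $\psi$ is uniform on $[0,1]$. For $0\le t<1$ define

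$$Q_t=\{x\in G_J:(\psi(x)-t)\bmod1\in[0,\theta)\}.$$

Each $Q_t$ is a union of at most two convex sets. By (9), its volume is

$$\theta\mu(G_J)\le\alpha'\mu(\widehat K)/\widehat a\le\mu(K).$$

The average of $P(Q_t)$ over $t$ is $\theta P(G_J)$. Let $\widehat G$ be the $Q_t$ containing the most points of the second sample. Extend $\psi$ by the value $2$ outside $G_J$, so that each $Q_t$ is the preimage of at most two intervals. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/(3n)$ the second sample estimates every $P(Q_t)$ to within $C\sqrt{\log n/n}\le Cr$. Since $\eta_J<2r$,

$$P(\widehat G)\ge\theta P(G_J)-Cr\ge\frac{\alpha'}{1+\eta_J}-Cr\ge\alpha-Cr.$$

This proves (a). □

### G.2 The lower bound

Let $t=c_1\min(1/d,n^{-2/(d+1)})$, where $c_1$ is a small absolute constant. Let $\nu$ be uniform on the shell $B\setminus(1-t)B$. The shell has relative volume $\eta=1-(1-t)^d\ge dt/2\ge t$.

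Draw $Y_1,\dots,Y_N$ independently from $\nu$, where $N=\lceil24\eta n\rceil+144$, and let $\nu_N$ be their empirical measure. Let $B'$ be a fixed ball with $\mu(B')\ge4\mu(B)/(\alpha\eta)$. Define

$$P=\alpha(1-\eta)U_{(1-t)B}+\alpha\eta\,\nu_N+(1-\alpha)U_{B'},\qquad K=\operatorname{conv}\big((1-t)B\cup\{Y_1,\dots,Y_N\}\big).$$

Then $P(K)\ge\alpha$ and $\mu(K)=(1-\eta+\eta\nu(K))\mu(B)$.

A point $x$ of the shell lies in $K$ only if some $Y_i$ lies in the cap $\{y\in B:\langle y,x\rangle\ge|x|^2\}$. By Lemma 1(a),

$$\mathbf E\nu(K)\le\frac{Np(1-t)}\eta\le\left(24n+\frac{145}t\right)(2t)^{(d+1)/2}\le\frac1{24}$$

when $c_1$ is small enough.

As in Appendix E, call $i$ seen if the atom $Y_i$ is drawn, and let $s$ be the fraction of seen indices. Then $\mathbf Es\le\eta n/N\le1/24$. Given the component labels, the sample and the randomness of the rule, the unseen points are IID from $\nu$. Therefore

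$$\xi=\frac1N\left|\sum_{i\text{ unseen}}\left(\mathbb I(Y_i\in\widehat G)-\nu(\widehat G)\right)\right|$$

has expectation at most $1/(2\sqrt N)\le1/24$. Also $\nu_N(\widehat G)\le\nu(\widehat G)+s+\xi$.

By Markov's inequality, $\nu(K)+s+\xi<1/2$ with probability at least $3/4$. Suppose that this holds and that $\mu(\widehat G)\le\mu_{\mathcal C,\alpha}\le\mu(K)$. Then

$$P(\widehat G)\le\alpha\left(\frac{\mu(\widehat G)}{\mu(B)}+\eta(s+\xi)\right)+\frac{\mu(\widehat G)}{\mu(B')}<\alpha\left(1-\frac\eta2\right)+\frac{\alpha\eta}4=\alpha-\frac{\alpha\eta}4.$$

Finally, $\eta\ge(c_1/2)\min(1,d\,n^{-2/(d+1)})$. The probability bound holds on average over the $Y_i$, and hence for some realization of them. □
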